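# Deep ReLU Networks Preserve Length but Not Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanin, Jeong and Rolnick showed that a He-initialized ReLU network that is much wider than it is deep nearly preserves the expected length of every fixed curve. We determine how far this extends to curves chosen after the weights. Call the shortest output length of a path joining two inputs their *distance*. For deep networks of finite width with $d\ge2$ inputs and $k$ outputs, we find a sharp threshold. If $k<d$, all distances tend to zero, although fixed curves keep their expected lengths. If $k\ge d$, distances shrink by a constant factor and no more. For networks of depth $L$ and width $n$ with many outputs, we show that the relative loss is $(L/n+1/k)^{2/3+o(1)}$ over a polynomial range of these parameters.

## 1 Introduction

How a network changes the length of a curve is a standard measure of its complexity. Hanin, Jeong and Rolnick [1] computed the expected change at He initialization. After a deterministic rescaling, it is a factor $1-\Theta(L/n+1/k)$, where $L$ is the depth, $n$ the width and $k$ the output dimension. The factor is the same for every curve.

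In that theorem the curve is fixed before the weights are drawn. It is natural to hope for a version that holds for all curves at once, or at least for all curves whose endpoints are far apart. This would say that a random network preserves the intrinsic geometry of its input space. We find out how much of this is true.

We make three contributions:

1. With fewer outputs than inputs, every two inputs are joined by a path of vanishing output length (Theorem 3.1).
2. With at least as many outputs as inputs, every path has output length at least a constant times the separation of its endpoints. The constant of [1] is not attained (Theorem 3.1).
3. With many outputs, the best path beats the straight one by a fraction $(L/n+1/k)^{2/3+o(1)}$. We construct the shortcuts and prove a matching lower bound (Theorem 4.1).

These conclusions are consistent with [1]. That paper computes the expected length of each path, and we take the minimum over paths before the expectation.

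## 2 Related Work

Length distortion was studied for ReLU networks in [1, 2, 3], for maxout networks in [4], and for Gaussian processes in [5]. These results concern a fixed curve. To our knowledge, shortest paths through a deep random ReLU network have not been analyzed.

A second line of work follows the angle or Euclidean distance between two inputs, at infinite width [6, 7] and at finite width [8, 9]. Euclidean distances between outputs vanish with depth for every $k$, so they give no useful lower bound here. Our Lemma A.1 is a finite-width estimate of this kind that includes biases and tangent vectors. It starts from Gaussian identities found in [6, 10].

Finally, our problem is one of first-passage percolation. Positivity of the time constant is known for Riemannian metrics with finite-range dependence [11], for pseudometrics with stretched-exponential decoupling [12], and for certain long-range lattice models [13]. Our metric is polynomially correlated and can be degenerate, so we argue directly.

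We borrow several ideas. The path counting follows Kesten [14]. The principle that free crossings and isotropy force a zero time constant appears in [15, 12]. Petrunin [17] identified topological dimension as an obstruction to intrinsic isometries into $\mathbb R^k$. The exponent $2/3$ is the one suggested by the Kerstein–Ashurst law for fronts in weakly random media [18, 19].

## 3 Distance Distortion

### 3.1 Motivation

Shortest paths in the metric pulled back by a network are used to interpolate and compare points in generative models [20]. Such a path adapts to the weights. We ask how much it gains by doing so at initialization.

### 3.2 Definitions

Let $\mathcal N$ be a fully connected ReLU network with $d\ge2$ inputs, $L$ hidden layers of width $n$, and an affine output layer of dimension $k$. All parameters are independent centered Gaussians. Weights have variance $2/\text{fan-in}$ and biases have a fixed variance $C_b>0$. Put
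$$f=\sqrt{d/(2k)}\,\mathcal N,\qquad \beta=\frac Ln+\frac1k .$$

Let $M$ be the closed unit ball of $\mathbb R^d$. For a continuous path $\gamma$, let $\operatorname{len}(\gamma)$ be the length of $f\circ\gamma$, counted with multiplicity as in [1]. Write $\operatorname{len}(x,y)$ when $\gamma$ is the segment $[x,y]$, and define
$$\operatorname{dist}(x,y)=\inf\{\operatorname{len}(\gamma):\gamma\text{ joins }x\text{ to }y\text{ in }M\}.$$

In this normalization, the main theorem of [1] says that a fixed piecewise smooth curve of Euclidean length $|\gamma|$ satisfies
$$\mathbb E\operatorname{len}(\gamma)=\alpha|\gamma|,\qquad \alpha=a_k\Big(1-\frac5{8n}+O(n^{-2})\Big)^L,\qquad a_k=\mathbb E\sqrt{\chi_k^2/k}. \tag{3.1}$$

### 3.3 Results

**Theorem 3.1 (Distance distortion: Threshold, informal).** *In a deep network that is wider than it is deep, all distances collapse to zero if $k<d$. If $k\ge d$, they lie between $c$ and $1-c$ times the value predicted by (3.1), where $c=c(d,k)>0$.*

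Theorem 5.1 is the formal version. The collapse does not follow just from the Jacobian having a kernel. A linear map to $\mathbb R^k$ has a kernel too, yet it leaves typical pairs at distance of order one.

### 3.4 Intuitive explanation

Tangent vectors at two inputs decorrelate once the inputs are more than $\xi\asymp L^{-1/2}$ apart. A path across $M$ therefore visits at least about $\sqrt L$ weakly dependent cells, and it can choose cheap ones.

When a path crosses a hyperplane, it has $d-1$ free coordinates. Holding the output constant imposes $k$ equations. This count suggests that long free paths exist exactly when $k\le d-1$.

## 4 Further Results

When $k$ is large, shortcuts gain less, and we can find the exponent of the gain.

**Theorem 4.1 (Distance distortion: Many outputs, informal).** *For $L^{-3/2}\ll\beta\ll1$, the shortest path is shorter than the straight one by a fraction $\beta^{2/3+o(1)}$.*

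For $k=n$ and $n^{2/5}\ll L\ll n$, expected length falls by about $5L/8n$. Expected distance falls by the much larger amount $(L/n)^{2/3+o(1)}$.

Heuristically, a detour of width $\xi$ and length $R\xi$ costs a fraction $R^{-2}$ in Euclidean length. It samples a new fluctuation of relative size $\sqrt{\beta/R}$. The two balance at $R=\beta^{-1/3}$.

## 5 Formal Statements

Fix $d\ge2$, $C_b>0$ and $\eta>0$, and let $L\to\infty$.

### 5.1 Bounded output dimension

**Theorem 5.1.** *Fix $k\ge1$ and suppose $n\ge L^{1+\eta}$.*

*(a) If $k<d$, then $\mathbb E\sup_{x,y\in M}\operatorname{dist}(x,y)\to0$.*

*(b) If $k\ge d$, there is $c=c(d,k)>0$ such that for every $\varepsilon>0$, with probability tending to one,*
$$c\,\alpha|x-y|\le\operatorname{dist}(x,y)\le(1-c)\,\alpha|x-y|$$
*for all $x,y\in M$ with $|x-y|\ge\varepsilon$.*

In both cases $\alpha\to a_k>0$, so (3.1) shows no trace of the threshold.

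### 5.2 Growing output dimension

**Theorem 5.2.** *Suppose $L^{-3/2+\eta}\le\beta\le L^{-\eta}$, and fix distinct interior points $x,y$ of $M$.*

*(a) For all $\varepsilon,A>0$, with probability $1-O(L^{-A})$,*
$$\operatorname{dist}(x,y)\ge\operatorname{len}(x,y)-\beta^{2/3-\varepsilon}.$$

*(b) There is $c=c(d,C_b,\eta)>0$ such that, for large $L$,*
$$\mathbb E\operatorname{dist}(x,y)\le(1-c\beta^{2/3})\,\mathbb E\operatorname{len}(x,y).$$

*Hence $1-\mathbb E\operatorname{dist}(x,y)/\mathbb E\operatorname{len}(x,y)=\beta^{2/3+o(1)}$.*

Pointwise bounds on the Jacobian cannot give (a), because the Jacobian fluctuates by $\beta^{1/2}$.

## 6 Proof Sketch

Appendix A follows two inputs and their tangent vectors through the layers. For fixed $k$, it implies that at scale $\xi$ the network approaches an explicit stationary, isotropic Gaussian map $F:\mathbb R^d\to\mathbb R^k$.

Appendix B treats this map. At large scales its distance is a constant $\mu$ times Euclidean distance. If $k<d$, topology supplies a fiber of $F$ crossing any cube. We show that fibers contain boundedly many critical points, so this fiber contains a long regular arc, which forces $\mu=0$. If $k\ge d$, we turn the count in §3.4 into a union bound over all paths.

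Appendix C shows that $\operatorname{len}(x,y)$ obeys the triangle inequality up to a relative error $\beta^{2/3-o(1)}$. Any path can then be straightened in $O(\log L)$ rounds. For the converse we repeatedly choose the better of two mirror-image detours.

## 7 Conclusion

Length preservation extends to distances, up to a constant factor, exactly when $k\ge d$. With many outputs, its error must be weakened from $\beta$ to $\beta^{2/3+o(1)}$.

Some questions remain. We have no rate for the collapse, and we do not prove that distances converge when $k\ge d$. We have not removed the factor $\beta^{-\varepsilon}$ from Theorem 5.2(a). Our results do not cover depth proportional to width.

## A Estimates for One and Two Inputs

Both theorems have $n\ge L^{1+\eta}$. We may take $\eta<1/10$ and $L$ large. All inputs lie in $B(0,2)$.

We write $\|\cdot\|_p$ for the $L^p$ norm, where $p\ge2$ is arbitrary and fixed. Implied constants may depend on $d,C_b,\eta,p$. An event holds *whp* if it fails with probability $O(L^{-A})$ for every $A$, uniformly in the deterministic points involved. Polynomially many such events hold together whp.

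Put
$$b^2=\frac{dC_b}2,\qquad \sigma_j=b\sqrt{j+1},\qquad \delta=(L/n)^{2/5},\qquad \xi=\frac{3\pi}{\sum_{j<L}\sigma_j^{-1}}\asymp L^{-1/2}.$$
By homogeneity of ReLU, the network can be written as
$$\psi_0(x)=(x,b),\qquad \psi_{j+1}=\Big(\sqrt{2/n}\,\big((w_i\cdot\psi_j)_+\big)_{i\le n},\ b\Big),\qquad f=k^{-1/2}(w_i\cdot\psi_L)_{i\le k},$$
with fresh standard Gaussian vectors $w_i$ in each layer.

Let $\mathbb E_j$ denote conditioning on the first $j$ layers. Let $v_j(x,u)$ be the derivative of $\psi_j$ at $x$ in direction $u$, and let $v_{L+1}(x,u)$ be that of $f$. These exist almost surely at each fixed $x$. A hat denotes normalization to a unit vector.

We use Rosenthal's inequality and the following standard facts.

* **Burkholder's inequality.** Martingale differences satisfy $\|\sum\zeta_i\|_p^2\lesssim\sum\|\zeta_i\|_p^2$.
* **Noise bound.** Say that $\zeta_i$ has *scale* $s_i$, determined by the first $i$ layers, if its conditional $L^p$ norms are $O(s_i/\sqrt n)$. For deterministic $S>0$ and $j\le L$, whp either $\max_{i<j}s_i>S$ or $|\sum_{i<j}\zeta_i|\le\delta S$. To see this, apply the Burkholder and Markov inequalities to $\zeta_i1_{s_i\le S}$.
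* **Kolmogorov chaining.** Let $\varrho$ be a continuous random pseudometric on a subset of $\mathbb R^d$ of diameter $r$. If $\|\varrho(x,y)\|_p\lesssim|x-y|$ with $p>d$, then $\|\sup\varrho\|_p\lesssim r$.

As in [1], the symmetry $w\mapsto-w$ gives $|v_{j+1}|^2=X|v_j|^2$. Here $X$ is independent of the first $j$ layers and has law $\frac2n\chi^2_{\mathrm{Bin}(n,1/2)}$. It satisfies
$$\mathbb EX=1,\qquad \|X-1\|_p\lesssim n^{-1/2},\qquad \|X\|_p\le1+O(1/n).$$
In the output layer $X=\chi_k^2/k$, and $k$ replaces $n$. Hence, for unit $u$,
$$\big\||v_j|^2-1\big\|_p\lesssim\sqrt\beta,\qquad \|\operatorname{len}(x,y)\|_p+\big\||\psi_j(x)-\psi_j(y)|\big\|_p\lesssim|x-y|. \tag{A.1}$$

Likewise $|\psi_{j+1}|^2=X'|\psi_j|^2+b^2$, with $X'$ distributed as $X$. The processes $|v_j|^2$, $|\psi_j|^2-\sigma_j^2$ and $\langle v_j,\psi_j\rangle$ are martingales. Their increments have $L^p$ norms of order at most $1/\sqrt n$, $\sigma_j^2/\sqrt n$ and $\sigma_j/\sqrt n$. So for $|u|\le1$ and $j\le L$, whp
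$$|v_j|\le2,\qquad |\psi_j|^2=|x|^2+\sigma_j^2(1+O(\delta)),\qquad |\langle v_j,\hat\psi_j\rangle|\lesssim\sigma_j^{-1}+\delta. \tag{A.2}$$

Let $\theta_j$ be the angle between $\psi_j(x)$ and $\psi_j(y)$. Since $|\psi_j|\ge b$ always, (A.1) and (A.2) give
$$\|\theta_j\|_p\lesssim|x-y|/\sigma_j. \tag{A.3}$$

**Lemma A.1.** *Let $0<r=|x-y|\le L^{-\eta/4}$ and $|u|,|u'|\le1$. Write $v_j=v_j(x,u)$, $v_j'=v_j(y,u')$, $D_j=|\psi_j(x)-\psi_j(y)|$, and*
$$g_j=1+\frac r{3\pi}\sum_{i<j}\sigma_i^{-1}\asymp1+r\sigma_j .$$
*For $j\le L$:*

1. *$D_j=(1+O(L^{-\eta/5}))\,r/g_j$ whp.*
2. *$\|\langle v_j,v_j'\rangle\|_p\lesssim g_j^{-2}+\delta$.*
3. *$\||v_j-v_j'|^2\|_p\lesssim|u-u'|^2+r\sigma_j+L/n$. This also holds for $j=L+1$.*

*Proof.* Write $\psi=\psi_j(x)$, $\psi'=\psi_j(y)$ and $\theta=\theta_j$. Let $W$ be the event that $w\cdot\psi$ and $w\cdot\psi'$ have opposite signs, and let $H=\mathbb E_j[1_Www^T]$. By symmetry,
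$$2\,\mathbb E_j\big[1_{w\cdot\psi>0,\ w\cdot\psi'>0}\,ww^T\big]=I-H.$$
Let $e_\pm$ be the unit vectors along $\hat\psi\pm\hat\psi'$. Polar coordinates in their plane give
$$\pi H=\theta I+\sin\theta\,(e_-e_-^T-e_+e_+^T),\qquad \pi H\psi'=\theta\psi'-|\psi'|\sin\theta\,\hat\psi. \tag{A.4}$$

*Part 1.* By (A.4),
$$D_{j+1}^2=D_j^2(1-\kappa_j+\zeta_j),\qquad \kappa_j=\frac{2|\psi||\psi'|(\sin\theta-\theta\cos\theta)}{\pi D_j^2}\ge0,$$
where $\zeta_j$ is a martingale difference of scale $1$. Set $\kappa_j=\zeta_j=0$ if $D_j=0$. Whp, every $|\zeta_j|$ is at most $\delta/\sqrt L$ and every partial sum is at most $\delta$ in absolute value. In particular $D_j\le2r$.

The identity
$$D_j^2=(|\psi|-|\psi'|)^2+4|\psi||\psi'|\sin^2(\theta/2) \tag{A.5}$$
and (A.2) give $\theta_j,\kappa_j\lesssim D_j/\sigma_j$. Put $\tau=\delta+r\log L$ and $Y_j=\exp(\frac12\sum_{i<j}\kappa_i)$. Taking logarithms gives
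$$D_j=(1+O(\tau))\,r/Y_j.$$

Suppose inductively that $g_i/2\le Y_i\le2g_i$ for $i\le j$. The martingale $|\psi_i(x)|^2-|\psi_i(y)|^2$ starts at $O(r)$. Its increments up to time $j$ have scale $O(D_i\sigma_i)=O(r\sigma_j/g_j)$. The noise bound therefore gives
$$\big||\psi|-|\psi'|\big|/D_j\lesssim g_j/\sigma_j+\delta\lesssim\sigma_j^{-1}+\tau.$$
By (A.5), each of the following holds up to a factor $1+O(\tau+\sigma_j^{-1})$:
$$\theta_j\approx\frac{D_j}{\sigma_j},\qquad \kappa_j\approx\frac{2D_j}{3\pi\sigma_j},\qquad Y_{j+1}-Y_j\approx\frac r{3\pi\sigma_j}. \tag{A.6}$$
Since $\sum r\sigma_i^{-2}\lesssim\tau$, summing the last relation gives $Y_{j+1}=(1+O(\tau))g_{j+1}$. This closes the induction and proves part 1.

*Part 2.* By (A.6), $\theta_j/\pi$ equals $3(g_{j+1}-g_j)/g_j$ up to errors whose absolute sum is $O(\tau\log L)=o(1)$. Hence whp
$$\prod_{i<j}(1-\theta_i/\pi)\asymp g_j^{-3}.$$

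Consider a recursion $Z_{j+1}=(1-\theta_j/\pi)Z_j+h_j+\zeta_j$, where $\zeta_j$ is a martingale difference. Suppose its scale is whp $O(S_j)$, with $S_j$ deterministic and $S_jg_j^3$ increasing. Divide by the product above and use the noise bound. Whp,
$$|Z_j|\lesssim g_j^{-3}\Big(|Z_0|+\sum_{i<j}g_i^3|h_i|\Big)+\delta S_j. \tag{A.7}$$
We apply this twice, using $\theta_j\lesssim r/(g_j\sigma_j)$ and $\sigma_j^{-1}\lesssim g_j^{-1}$.

First take $Z_j=\langle v_j,\psi-\psi'\rangle$ and $S_j=r/g_j$. By (A.4) and (A.2),
$$\pi h_j=(\theta|\psi|-|\psi'|\sin\theta)\langle v_j,\hat\psi\rangle,\qquad |h_j|\lesssim\theta_jD_j(g_j^{-1}+\delta).$$
Then (A.7) gives $|Z_j|\lesssim D_j(g_j^{-1}+\delta)$.

Let $\Pi$ be the projection onto the span of $\psi$ and $\psi'$. For $j$ larger than a constant, (A.6) shows that the component of $\psi-\psi'$ orthogonal to $\psi$ has norm at least $D_j/2$. The bound on $Z_j$ and (A.2) then give
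$$|\Pi v_j|\lesssim g_j^{-1}+\delta.$$
For bounded $j$ this is trivial. By symmetry, the same bound holds for $v_j'$.

Now take $Z_j=\langle v_j,v_j'\rangle$ and $S_j=1$. By (A.4), $|h_j|\le\theta_j|\Pi v_j||\Pi v_j'|$. So (A.7) gives $|Z_j|\lesssim g_j^{-2}+\delta$ whp. The $L^p$ bound follows, because $Z_j$ has bounded moments and $g_j^{-2}\gtrsim1/L$.

*Part 3.* Checking each neuron separately gives
$$|v_{j+1}-v_{j+1}'|^2\le X|v_j-v_j'|^2+\frac2n\sum_i1_W(w_i)\big((w_i\cdot v_j)^2+(w_i\cdot v_j')^2\big),$$
with $X$ distributed as before. The event $W$ has probability $\theta/\pi$ and depends only on the direction of a planar projection of $w$. Thus
$$\mathbb E_j\big[1_W|w\cdot v_j|^{2p}\big]\lesssim\theta|v_j|^{2p}\qquad(p\ge1). \tag{A.8}$$
By Rosenthal's inequality and (A.3), the last term of the recursion has $L^p$ norm $O(r/\sigma_j+1/n)$. Iterate using $\|X\|_p\le1+O(1/n)$. The output layer multiplies the bound by a constant. $\square$

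## B Proof of Theorem 5.1

Here $k$ is fixed, and constants may depend on it.

### B.1 The limiting field

For a base point $x_0$, let $F_L(z)=(f(x_0+\xi z)-f(x_0))/\xi$. Given the hidden layers, its $k$ coordinates are i.i.d. centered Gaussian fields. Let $|z|,|z'|\le L^{1/4}$ and $s=|z-z'|$. By Lemma A.1(1), the conditional variance of each coordinate of $F_L(z)-F_L(z')$ is whp
$$\frac1k\Big(\frac s{1+s}\Big)^2+O(L^{-\eta/5}). \tag{B.1}$$

Let $F:\mathbb R^d\to\mathbb R^k$ have i.i.d. centered stationary Gaussian coordinates with covariance
$$\frac{1+2s}{2k(1+s)^2}=\frac1{2k}\int_0^\infty e^{-t}\,(1+ts)e^{-ts}\,dt. \tag{B.2}$$
Its increment variance is the main term of (B.1).

The Matérn kernel $(1+t|z|)e^{-t|z|}$ has spectral density proportional to $t^3(t^2+|\omega|^2)^{-(d+3)/2}$. Its Hessian is $-t^2e^{-t|z|}(I-tzz^T/|z|)$, which is Lipschitz with constant $O(t^3)$. This gives the following properties.

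* $F$ is isotropic, mixing, and almost surely locally $C^{1,2/5}$.
* Its spectral density is at least $c(1+|\omega|)^{-d-3}$.
* Consequently $(F,\nabla F)$ at finitely many distinct points is a nondegenerate Gaussian vector, and the Cameron–Martin space contains $C_c^\infty$.

Let $T(z,z')$ be the infimum of the $F$-lengths of polygonal paths from $z$ to $z'$. It satisfies $\|T(z,z')\|_p\lesssim|z-z'|$. By Kingman's subadditive ergodic theorem, for any unit vector $e$,
$$T(0,Re)/R\to\mu\quad\text{in }L^1,$$
where $\mu=\mu(d,k)\le\mathbb E\,T(0,e)$ is deterministic.

Divide $[0,R]^d$ into cubes of side $\varepsilon R$. By chaining, their largest $T$-diameter has $L^p$ norm $O(\varepsilon^{1-d/p}R)$. Applying the limit above to pairs of corners gives
$$\frac1R\sup_{z,z'\in[0,R]^d}\big|T(z,z')-\mu|z-z'|\big|\to0\quad\text{in probability}. \tag{B.3}$$

**Lemma B.1.** *We have $\mu<a_k$, and*
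$$\mathbb E\sup_{x,y\in M}\big(\operatorname{dist}(x,y)-\mu|x-y|\big)_+\to0.$$

*Proof.* Choose a map in $C_c^\infty$ that vanishes on a polygonal detour from $0$ to $e$ and is nonconstant on $[0,e]$. With positive probability $F$ is $C^1$-close to this map on a large ball, and then the detour is strictly shorter than the segment. The segment has expected $F$-length $a_k$. Hence $\mu\le\mathbb E\,T(0,e)<a_k$.

Fix distinct interior points $x,y$, let $e$ be the direction of $y-x$, and fix $\varepsilon>0$. Choose $R$ and finitely many deterministic polygonal paths from $0$ to $Re$ whose least $F$-length $V$ satisfies $\mathbb E(V-\mu R)_+\le\varepsilon R$. Let $V_L$ be their least $F_L$-length.

Subdivide these paths into segments of length at most $s$, and consider the sums of output chords. By (B.1), the chord sums for $F_L$ converge jointly in law to those for $F$, which are at most the $F$-lengths. They are bounded in $L^2$.

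By (3.1) and (B.1), the expected excess of the $F_L$-length of a path $\gamma$ over its chord sum is at most $s|\gamma|+o(1)$. Letting $s\to0$ gives
$$\limsup_{L\to\infty}\ \sup_{x_0\in M}\mathbb E(V_L-\mu R)_+\le\varepsilon R.$$

Concatenate the best paths over consecutive pieces of $[x,y]$ of length $R\xi$, and traverse the remainder in a straight line. For large $L$ the result stays in $M$. Since $\varepsilon$ is arbitrary, this proves the claim for one pair. A finite net and chaining, as for (B.3), give the supremum. $\square$

### B.2 Collapse when $k<d$

By Lemma B.1 it suffices to show $\mu=0$. Restricting paths to a subspace can only increase $\mu$, so we take $d=k+1$. A point is *critical* if $\nabla F$ has rank less than $k$ there. The field is too rough for Sard's theorem, and we need a statement about every fiber.

**Lemma B.2.** *If $d=k+1$, then almost surely every fiber of $F$ contains at most $7k$ critical points.*

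*Proof.* Fix $\Lambda\in\mathbb N$ and put $q=7k+1$. It suffices to show that the following event is null: $F$ has $C^{1,2/5}$ norm at most $\Lambda$ on $B(0,\Lambda+1)$, and there are $q$ critical points in $B(0,\Lambda)$, pairwise at least $1/\Lambda$ apart, with a common value.

For small $r$, round these points to $r\mathbb Z^d$ and round the value to $y\in r^{7/5}\mathbb Z^k$. Two constraints hold at each rounded point $z$.

* The least singular value of $\nabla F(z)$ is $O(r^{2/5})$. So some row lies within $O(r^{2/5})$ of the span of the others, which has codimension at least $2$. The bounded matrices with this property have volume $O(r^{4/5})$.
* The vector $F(z)-y$ lies within $O(r^{7/5})$ of the ellipsoid $\nabla F(z)B(0,\sqrt d\,r)$. Its axes are $O(r)$ and the shortest is $O(r^{7/5})$. Given $\nabla F(z)$, this confines $F(z)$ to volume $O(r^{k+2/5})$.

By nondegeneracy and compactness, $(F,\nabla F)$ at the $q$ rounded points has uniformly bounded density. A union bound over the points and $y$ bounds the probability by a constant times
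$$r^{-7k/5}\big(r^{-(k+1)}\,r^{k+6/5}\big)^q=r^{1/5}.$$
Now let $r\to0$. $\square$

Lebesgue's covering theorem says that a finite open cover of a $d$-cube with multiplicity at most $d$ has a member meeting two opposite faces. Cover $\mathbb R^k$ by open sets of small diameter with multiplicity at most $k+1=d$. Apply the theorem to a finite subcover of $[0,R]^d$ by components of their preimages under $F$. Let the diameter tend to zero and take a Hausdorff limit of closures. This gives a compact connected subset of one fiber that meets two opposite faces.

By Lemma B.2, some closed slab of width $R/(9k)$ between these faces contains no critical point of that fiber. The connected set contains a connected subset that crosses this slab and stays inside it. That subset lies in one component of the regular part of the fiber, which is a $C^1$ curve.

Thus two points of the cube, at least $R/(9k)$ apart, are joined by a $C^1$ arc on which $F$ is constant. Inscribed polygons show that their $T$-distance is zero. This holds for every $R$, so (B.3) forces $\mu=0$. Part (a) follows.

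### B.3 The lower bound when $k\ge d$

The upper bound in (b) follows from Lemma B.1, since $\alpha\to a_k$. We first prove the lower bound for $F$.

**Lemma B.3.** *Let $k\ge d$. There is $c=c(d,k)>0$ such that the following holds with probability $1-O(e^{-N^c})$. Every path in $B(0,N)$ from $B(0,d)$ to the boundary has at least $cN$ non-overlapping subpaths on each of which $F$ oscillates by at least $c$.*

*Proof.* Cut the path into successive pieces, each ending when it first reaches distance $1$ from its start. Label each piece by a point of $\mathbb Z^d$ nearest its start, and erase loops from the sequence of labels.

For large $N$, we obtain $m=\lfloor N/(4d)\rfloor$ pieces with distinct labels satisfying $|z_1|\le2d$ and $|z_{i+1}-z_i|\le2d$. Call such a sequence a *chain*. There are at most $C^m$ chains. The piece labelled $z$ lies in $B(z,d)$. Put $B_z=B(z,2d)$.

*Step 1: the gradient is bounded on most of every chain.* Write $F=\sum_{j\ge0}F^{(j)}$ with independent terms, by splitting the integral (B.2) into $t>1$ for $j=0$ and $2^{-j}<t\le2^{1-j}$ for $j\ge1$. The gradients of the fields $2^{j/2}F^{(j)}(2^j\,\cdot)$ have covariances that are uniformly Lipschitz and bounded by $Ce^{-|z|/2}$.

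For a dyadic cube $Q$ of side $2^j$, let $Y_Q=2^{3j/2}\sup_Q|\nabla F^{(j)}|$. Dudley's bound gives $\mathbb EY_Q\le C$. A sum of $Y_Q$ over $t$ distinct cubes of this side is a supremum of centered Gaussians of variance at most $Ct$.

Call $Q$ *steep* if $Y_Q>\Lambda2^j$. For large $\Lambda$, Gaussian concentration shows that $t$ given cubes of side $2^j$ are all steep with probability at most $\exp(-c\Lambda^24^jt)$. If $B_z$ meets no steep cube of any side, then $|\nabla F|\le4\Lambda$ on $B_z$.

A cube of side $2^j$ meets at most $C_02^{jd}$ balls $B_z$. Suppose more than $m/3$ balls of a chain meet steep cubes. Then for some $j$ they meet at least
$$t_j=\big\lceil m2^{-j(d+1)}/(6C_0)\big\rceil$$
steep cubes of side $2^j$. List $t_j$ of them in the order in which the chain meets them. Their indices in $\mathbb Z^d$ have total displacement $O(m)$, starting from the origin. The number of such lists is at most $(Cm/t_j)^{dt_j}\le e^{C(j+1)t_j}$.

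Fix $\Lambda$ large. The probability that this happens for some chain is then at most
$$\sum_je^{-4^jt_j}\lesssim\exp(-cm^{1/(d+1)}).$$

*Step 2: few pieces with bounded gradient have small oscillation.* Suppose $|\nabla F|\le4\Lambda$ on $B_z$, and $F$ oscillates by less than $\varepsilon$ on the piece labelled $z$. Some coordinate varies by at least $d^{-1/2}$ along this piece. The piece therefore meets $d+1$ hyperplanes on which that coordinate is a multiple of $(d+2)^{-2}$.

Within each hyperplane, round a crossing point to a grid of mesh $\varepsilon$. The resulting $(d+1)$-tuple belongs to a fixed list of $O(\varepsilon^{-(d-1)(d+1)})$ uniformly separated tuples in $B_z$. The values of $F$ on it differ by at most $C\Lambda\varepsilon$. Let $E_z$ be the event that some tuple in the list has this property.

The lower bound on the spectral density lets us write $F=G+\tilde F$ with independent terms, where each coordinate of $G$ is an independent white noise convolved with a small smooth bump supported in the unit ball. The Fourier transform of the bump is nonzero almost everywhere, so $G$ has nondegenerate finite-dimensional distributions.

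Given $\tilde F$, the $d$ differences of $F$ on a tuple thus have uniformly bounded density in $\mathbb R^{kd}$. Since $k\ge d$,
$$\mathbb P(E_z\mid\tilde F)\le C_\Lambda\,\varepsilon^{kd-(d^2-1)}\le C_\Lambda\varepsilon.$$

These events are conditionally independent for labels more than $4d+2$ apart. Any $m/3$ labels contain $cm$ that are so separated. The probability that some chain has $m/3$ labels satisfying $E_z$ is therefore at most $C^m(C_\Lambda\varepsilon)^{cm}$. This is at most $e^{-m}$ for a small fixed $\varepsilon$.

Outside the two exceptional events, at least $m/3$ pieces have oscillation at least $\varepsilon$. $\square$

We now transfer the lemma to the network. Take $N=L^{\eta/(100d)}$ and the grid $N^{-1}\mathbb Z^d\cap B(0,2N)$, which has $O(N^{2d})$ points. By (B.1), the conditional covariance matrix of $F_L$ on this grid is whp within $O(L^{-\eta/10})$, in operator norm, of that of $F-F(0)$.

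Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. We can therefore couple the two fields so that whp they differ by $o(1)$ on the grid. By chaining and (A.1), whp both oscillate by at most $N^{-1/2}$ on every grid cell. So the conclusion of Lemma B.3 holds whp for $F_L$, with oscillation $c/2$.

Take a union bound over $x_0\in\xi\mathbb Z^d\cap B(0,3/2)$. Whp, every path in $M$ with endpoints $2N\xi$ apart has output length at least $c^2N\xi/2$. A path from $x$ to $y$ contains $\lfloor|x-y|/(2N\xi)\rfloor$ non-overlapping such subpaths. Since $N\xi\to0$, part (b) follows. $\square$

## C Proof of Theorem 5.2

Put $\lambda=\beta^{1/3}$ and $s_*=\xi/\lambda$. The hypotheses give $\delta\le\lambda$, $\xi\lesssim\lambda$ and $s_*\lesssim L^{-\eta/3}$. In particular, Lemma A.1 applies to points $O(s_*)$ apart.

Let $n_j=n$ for $j<L$ and $n_L=k$, so that $n_j$ is the size of layer $j+1$. Then
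$$\sum_{j\le L}\frac1{n_j}=\beta,\qquad \sum_{j\le L}\frac1{n_j\sigma_j}\lesssim\beta\xi. \tag{C.1}$$

### C.1 The difference of two lengths

Let $\gamma_1,\gamma_2$ be polygonal paths in $M$ with a common starting point $x_0$ and lengths at most $s$. Let $\nu$ be arc length on $\gamma_1$ minus arc length on $\gamma_2$, viewed as a signed measure on pairs (point, unit tangent). Define
$$\Delta_j=\int|v_j|\,d\nu,\qquad \Sigma_j=\int v_jv_j^T\,d\nu,\qquad I_j=\Delta_{j+1}-\mathbb E_j\Delta_{j+1}.$$

Let $\alpha_j=\mathbb E|v_j|=1-O(\beta)$, so that $\alpha_{L+1}=\alpha$. Then $\Delta_j/\alpha_j$ is a martingale with increments $I_j/\alpha_{j+1}$. We write $|\cdot|_F$ for the Frobenius norm.

**Lemma C.1.** *With $R_j=s(\sqrt\beta+\sqrt{s/\sigma_j})$,*
$$\sqrt{n_j}\,\|I_j\|_p\lesssim\big\||\Sigma_j|_F\big\|_p+|\Delta_0|+R_j,\qquad \sqrt{n_j}\,\|I_j\|_2\ge c\big\||\Sigma_j|_F\big\|_2-CR_j.$$

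*Proof.* Let $j<L$. Recall that $|v_{j+1}|=|v_j|\sqrt X$, and note that $|\sqrt X-1-(X-1)/2|\le(X-1)^2/2$. By (A.1), up to an error $O(s\sqrt{\beta/n})$ in $L^p$, the increment $I_j$ equals
$$\frac12\int|v_j|^2(X-1)\,d\nu=\frac1n\sum_{i\le n}\big(U(w_i)-\mathbb E_jU\big),\qquad U(w)=\int1_{w\cdot\psi_j(x)>0}(w\cdot v_j)^2\,d\nu.$$

Replace the indicator at $x$ by the indicator at $x_0$. By (A.8), Rosenthal's inequality and (A.3), this changes the centered average at each $x$ by $O(\sqrt{s/(n\sigma_j)}+1/n)$ in $L^p$. After integration, all errors total $O(R_j/\sqrt n)$.

The function $U$ has now become $1_{w\cdot\psi_j(x_0)>0}\,w^T\Sigma_jw$. By symmetry its two factors are conditionally independent. Its conditional variance is therefore at least $|\Sigma_j|_F^2$, and its conditional $L^p$ norm is $O(|\Sigma_j|_F+|\operatorname{tr}\Sigma_j|)$. Also $\|\operatorname{tr}\Sigma_j-\Delta_0\|_p\lesssim s\sqrt\beta$ by (A.1). Both bounds follow.

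For $j=L$, use $U(w)=\frac12w^T\Sigma_Lw$ and replace $n$ by $k$. $\square$

**Lemma C.2.** *For $x,y,z\in M$, put $s=|x-y|+|y-z|$ and define $\phi\in[0,1]$ by $s-|x-z|=s\phi^2$. Then*
$$\big\|\operatorname{len}(x,y)+\operatorname{len}(y,z)-\operatorname{len}(x,z)-\alpha s\phi^2\big\|_p\lesssim s\sqrt{\beta(\phi+\lambda)}.$$

*Proof.* Take $\gamma_1=[x,y]\cup[y,z]$ and $\gamma_2=[x,z]$, so that $\Delta_0=s\phi^2$. By (C.1), $\sum R_j^2/n_j\lesssim s^2\beta\lambda$. By Burkholder's inequality and Lemma C.1, it remains to prove
$$\sum_j n_j^{-1}\big\||\Sigma_j|_F^2\big\|_p\lesssim s^2\beta(\phi+\lambda). \tag{C.2}$$

*Case $s>s_*$.* On a segment of length at most $s_*$, Lemma A.1(2) gives
$$\Big\|\,\Big|\int v_jv_j^T\Big|_F^2\Big\|_p\le\iint\big\|\langle v_j,v_j'\rangle^2\big\|_p\lesssim\frac{s_*}{\sigma_j}+s_*^2\delta^2.$$
Split both paths into $O(s/s_*)$ such segments. The triangle inequality gives
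$$\big\||\Sigma_j|_F^2\big\|_p\lesssim s^2\big((s_*\sigma_j)^{-1}+\delta^2\big),$$
and (C.2) follows from (C.1).

*Case $s\le s_*$.* We may assume $\phi^2\le1/2$, since otherwise (C.2) follows from (A.1). Parametrize both paths at constant speed on $[0,s]$. Then $\dot\gamma_2$ is the average of $\dot\gamma_1$ and has norm $1-\phi^2$. Hence
$$\int|\dot\gamma_1-\dot\gamma_2|^2\,dt\le2s\phi^2,\qquad |\gamma_1-\gamma_2|\le2s\phi.$$

Let $V_t,V_t'$ be the images of the two velocities in layer $j$, and put $e_t=V_t-V_t'$. Up to an error $O(s\phi^2)$ in $L^p$,
$$\Sigma_j=\int\big(e_tV_t^T+V_t'e_t^T\big)\,dt.$$
On each interval where $\gamma_1$ is straight,
$$\Big|\int e_tV_t^T\,dt\Big|_F^2\le\iint|e_t|^2\,|\langle V_t,V_{t'}\rangle|\,dt\,dt'.$$
Parts 3 and 2 of Lemma A.1 give
$$\int\big\||e_t|^2\big\|_{2p}\,dt\lesssim s(\phi^2+s\phi\sigma_j+\beta),\qquad \int\|\langle V_t,V_{t'}\rangle\|_{2p}\,dt'\lesssim\min(s,\sigma_j^{-1}+s\delta).$$
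Since $s\sigma_j\delta\lesssim\delta/\lambda\le1$, the product of these bounds is $O(s^2(\phi+\beta))$. The term $V_t'e_t^T$ is treated in the same way. This proves (C.2). $\square$

### C.2 The lower bound for all paths

Fix $\varepsilon>0$ and put $r=L^{-3}$. Take an $L^{-7}$-net of $M$ of polynomial size that contains the given endpoints. The following three statements hold whp.

**(i)** All triples in the net satisfy
$$\operatorname{len}(x,z)\le\operatorname{len}(x,y)+\operatorname{len}(y,z)+CL^{2\varepsilon}\lambda^2\big(|x-y|+|y-z|\big).$$
This follows from Lemma C.2, Markov's inequality, and the elementary bound $\alpha\phi^2-L^\varepsilon\lambda^{3/2}\sqrt{\phi+\lambda}\ge-CL^{2\varepsilon}\lambda^2$.

**(ii)** All pairs in the net with $|x-y|\le2r$ satisfy
$$|f(x)-f(y)|\ge\tfrac12|x-y|,\qquad \operatorname{len}(x,y)\le|f(x)-f(y)|+\lambda^2|x-y|.$$
Indeed, let $\bar v$ be the average of $v=v_{L+1}$ along the segment. Lemma A.1(3) gives $\||v-\bar v|^2\|_p\lesssim\beta=\lambda^3$. By (A.1), $|\bar v|\ge1/2$ whp. Now integrate the inequality
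$$|v|-\frac{\langle v,\bar v\rangle}{|\bar v|}\le\frac{|v-\bar v|^2}{2|\bar v|}$$
and use Markov's inequality.

**(iii)** By chaining, $f$ oscillates by at most $L^{-6}$ within distance $L^{-7}$ of each net point.

Return to the endpoints $x,y$ of the theorem. Whp $\operatorname{len}(x,y)\le3$, so we need only consider paths $\gamma$ with $\operatorname{len}(\gamma)\le3$. Starting from $x$, mark a point each time $\gamma$ reaches distance $r$ from the previous mark, and finally mark $y$. Round the marks to net points $x=x_0,\dots,x_J=y$.

All steps have length at most $2r$, and all but the last have length at least $r/2$. By (iii),
$$\operatorname{len}(\gamma)\ge\sum_i|f(x_{i+1})-f(x_i)|-2JL^{-6}.$$
By (ii), it follows first that $J\lesssim1/r$, so the polygon has Euclidean length $O(1)$. It then follows that
$$\operatorname{len}(\gamma)\ge\sum_i\operatorname{len}(x_i,x_{i+1})-C\lambda^2.$$

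Delete every second interior vertex. The Euclidean length does not increase, and by (i) the output length increases by at most $CL^{2\varepsilon}\lambda^2$. After $O(\log L)$ rounds only $[x,y]$ remains. Therefore
$$\operatorname{len}(\gamma)\ge\operatorname{len}(x,y)-CL^{2\varepsilon}\lambda^2\log L.$$
Since $\varepsilon$ is arbitrary and $\beta\le L^{-\eta}$, part (a) follows.

### C.3 The shortcuts

We choose a large constant $K_1$ and then a larger constant $K_2\ge2K_1$. The constants $c,C$ below do not depend on them.

On a base segment of length $\ell=K_2s_*$, erect two coplanar isosceles triangles of height $K_1\xi$, one on each side. Let $\gamma_1,\gamma_2$ be the two detours. They have the same length
$$s\le\ell\,(1+2K_1^2\lambda^2/K_2^2).$$
Put $Z=\operatorname{len}(\gamma_1)-\operatorname{len}(\gamma_2)$.

For $L/2\le j\le L$ we have $\sigma_j\asymp1/\xi$, and
$$|\Sigma_j|_F^2\ge\iint_{\gamma_1\times\gamma_1}\langle v_j,v_j'\rangle^2-2\iint_{\gamma_1\times\gamma_2}\langle v_j,v_j'\rangle^2.$$
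By Lemma A.1(3), $\mathbb E\langle v_j,v_j'\rangle\ge1/2$ for points within $c\xi$ on the same edge. So the first integral has expectation at least $cs\xi$.

By Lemma A.1(2), a point of $\gamma_1$ at height $h$ above the base contributes $O(\xi(1+h/\xi)^{-3}+s\delta^2)$ to the expectation of the second integral. That expectation is therefore $O(s\xi/K_1+s^2\delta^2)$. For fixed $K_1,K_2$, both $s^2\delta^2$ and $R_j^2$ are $o(s\xi)$.

Fix $K_1$ so large that $\mathbb E|\Sigma_j|_F^2\ge cs\xi$ for all large $L$. Lemma C.1 and the orthogonality of martingale increments give
$$\mathbb EZ^2\ge c\beta s\xi\ge cs^2\lambda^4/K_2.$$
Each triangle has $\phi\le\lambda$, so Lemma C.2 gives $\|Z\|_4\le Cs\lambda^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\|Z\|_2^3/\|Z\|_4^2\ge cs\lambda^2K_2^{-3/2}.$$

By (3.1), the better of the two detours has expected length
$$\alpha s-\tfrac12\mathbb E|Z|\le\alpha\ell\big(1+2K_1^2K_2^{-2}\lambda^2-cK_2^{-3/2}\lambda^2\big).$$
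For $K_2$ large, this is at most $\alpha\ell(1-c'\lambda^2)$ with $c'>0$.

Divide $[x,y]$ into segments of length $\ell=o(1)$ and a shorter remainder. Take the better detour over each segment and traverse the remainder in a straight line. The path stays in $M$ for large $L$, and $\lambda^2=\beta^{2/3}$. This proves part (b). The last assertion of the theorem follows from (a), (b) and (A.1). $\square$
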